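# ADMISSIBLE STRATEGIES FOR BANDITS WITH MORE THAN TWO ARMS OR MORE THAN TWO OUTCOMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** We study the following problem. There are $K\ge2$ experiments $E_1,\dots,E_K$, one of which must be chosen for each of $N$ successive trials. A trial with $E_j$ yields an independent observation from an unknown distribution $\theta_j$ on a given set $Y$ of $d\ge2$ real numbers. The parameter $\theta=(\theta_1,\dots,\theta_K)$ ranges over the set $\Theta$ of all $K$-tuples of distributions on $Y$. For $d=2$ we take $Y=\{0,1\}$ and identify $\theta_j$ with the success probability.

A strategy $\Delta$ may be randomized, and may depend on the whole history of earlier choices and results. If $\bar\theta_j$ is the mean of $\theta_j$ and $N_j$ the number of trials with $E_j$, its risk is

$$R(\theta,\Delta)=N\max_j\bar\theta_j-S_\Delta(\theta),\qquad S_\Delta(\theta)=\sum_j\bar\theta_j\,\mathsf E(N_j\mid\theta,\Delta).\tag{1.1}$$

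The function $S_\Delta$ is a polynomial of degree at most $N$. We call $\Delta'$ *at least as good as* $\Delta$ if its risk is nowhere larger. A strategy is *admissible* if every strategy at least as good has the same risk function. An event is *certain* if it has probability one for all $\theta$, or equivalently for one interior $\theta$.

For $K=d=2$, Fabius and van Zwet [5] found that admissibility restricts a strategy from the first trials on, however large $N$ is. Their Theorem 5 holds for every prior with compact support off the diagonal and the boundary of the unit square. It says, among other things, that an extra success with $E_1$ favors $E_1$ strictly more than an extra success with $E_2$ does. Their Corollary 2 implies that every admissible strategy has a positive probability of using just one experiment throughout. Thus any strategy that begins by trying each experiment once, as the upper confidence bound rules of [2] do, is inadmissible. Since no independence is required of the prior, one may ask how far these restrictions extend.

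We show that they extend to no other pair $(K,d)$. Let $t\ge1$, and suppose that either

$$d\ge3\quad\text{and}\quad Kt\le N-1,\tag{1.2}$$

or, with $N_0$ an absolute constant,

$$d=2,\quad K\ge3,\quad N\ge N_0\quad\text{and}\quad Kt\le N^{1/25}.\tag{1.3}$$

Then *every rule for the first $t$ trials can be continued to an admissible strategy*. Moreover, there is a single prior with a positive continuous density against which all these strategies are Bayes. This prior depends on $N$, and is not required to be symmetric or a product measure.

Both statements follow from a result on fixed allocations. Let $\mathbf n=(n_1,\dots,n_K)$ be a vector of nonnegative integers with sum $T\ge1$. A strategy *has allocation* $\mathbf n$ if it is certain to use each $E_j$ exactly $n_j$ times in the first $T$ trials. We call $\mathbf n$ *indispensable* if there is an admissible strategy which has allocation $\mathbf n$, as does every strategy with the same risk function. No essentially complete class can then omit this allocation.

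Among earlier contributions, the example of Bradt, Johnson and Karlin [4] shows that a dependent prior can make it optimal to leave a winner. It has two Bernoulli arms, and so obeys the relations of [5]. Monotonicity and stay-on-a-winner results under conditions on the prior were proved by Berry [3] and Samaranayake [11]. Closest in spirit to our conclusion is the work of Leike and Hutter [9], who construct an indifference prior and show that all policies are Pareto optimal among all computable environments. Their environments can react to the policy, which those of (1.1) cannot. Fixed allocations have also been studied for the different task of selecting the best arm. There Imbens, Qin and Wager [8] show that, with three or more normal arms, equal allocation is inadmissible in the sense of large deviations.

In Section 2 we prove that for $d\ge3$ every allocation of $N-1$ trials is indispensable. Section 3 contains the main work: for $d=2$, $K\ge3$ and $N\ge N_0$, every allocation with $\max(K,T)\le N^{1/25}$ is indispensable. In Section 4 we derive the statements above, and obtain priors that strictly reverse the inequality quoted from [5]. The exponent $1/25$ is not claimed to be sharp.

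**2. More than two outcomes.** We start with two observations that hold for all $K$ and $d$.

By making its random decisions in advance, we may regard any strategy as a mixture of the finitely many nonrandomized ones. The mixtures at least as good as a given $\Delta_0$ form a compact set. A member of this set that minimizes the Lebesgue integral of the risk is admissible, because risk functions are continuous. This device of Wald is also used in [5, Section 4]. Hence *to prove that $\mathbf n$ is indispensable, it suffices to find a strategy $\Delta_0$ such that every strategy at least as good as $\Delta_0$ has allocation $\mathbf n$.*

The second observation is an analogue of the familiar fact that unbiased tests are similar on the boundary of the hypothesis.

THEOREM 1. *Let $\Delta'$ be at least as good as $\Delta$, and let $\theta$ be an interior point of $\Theta$ with $\bar\theta_1=\dots=\bar\theta_K$. Then $\mathsf E(N_j\mid\theta,\Delta')=\mathsf E(N_j\mid\theta,\Delta)$ for every $j$.*

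PROOF. Let $D_j$ be the first expectation minus the second, as a function on $\Theta$. Everywhere on $\Theta$ we have $\sum_jD_j=0$ and $\sum_j\bar\theta_jD_j\ge0$. Perturb $\theta_j$ alone so that its mean changes by $\eta$. At the perturbed point $\eta D_j\ge0$. Letting $\eta$ tend to zero from both sides gives $D_j(\theta)=0$. ∎

THEOREM 2. *If $d\ge3$, every allocation $\mathbf n$ with $T=N-1$ is indispensable.*

PROOF. Choose $y\in Y$ which is neither the smallest nor the largest element. There is a distribution $\nu$ on $Y\setminus\{y\}$ with mean $y$ and all masses positive. For $0<a_j<1$, let $\theta_j$ yield $y$ with probability $a_j$ and a draw from $\nu$ otherwise. Theorem 1 applies to all these points.

Code a result as 1 if it equals $y$ and as 0 otherwise. The draws from $\nu$ do not involve the $a_j$, so they may be counted as part of the strategy's randomization. Feeding a sequence $\omega\in\{0,1\}^T$ of coded results to the strategy produces a distribution $\pi_\omega$ of its choices $(i_1,\dots,i_N)$. This distribution does not depend on the $a_j$.

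Consider the coefficient of $\prod_ja_j^{n_j}$ in $\mathsf EN_1$. The first $T$ trials contribute polynomials of degree less than $T$. The last trial contributes the terms

$$\pi_\omega(i_1,\dots,i_T,1)\prod_{t=1}^Ta_{i_t}^{\omega_t}(1-a_{i_t})^{1-\omega_t}.$$

Let $z(\omega)$ be the number of zeros in $\omega$, and let $H$ be the event that each $j$ occurs $n_j$ times among $i_1,\dots,i_T$. The coefficient is then

$$\sum_\omega(-1)^{z(\omega)}\pi_\omega(H,\ i_N=1)\le2^{T-1}.\tag{2.1}$$

Let $\Delta_0$ carry out the allocation $\mathbf n$ in a fixed order, and then use $E_1$ if $z(\omega)$ is even and $E_2$ if it is odd. It attains equality in (2.1). By Theorem 1, so does every strategy at least as good.

Equality requires $\pi_\omega(H)=1$ whenever $z(\omega)$ is even. But $\pi_\omega(H)$ does not depend on $\omega_T$, which is observed after $i_T$ is chosen. Hence $\pi_\omega(H)=1$ for all $\omega$, and $H$ is certain. ∎

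**3. More than two Bernoulli experiments.** In this section $d=2$. Theorem 1 now applies only on the diagonal $\theta=(p,\dots,p)$, and a single coefficient no longer suffices. We shall optimize two criteria in succession, in the manner of stepwise Bayes procedures (cf. [7]).

Fix $T<N$. The first $T$ trials are said to be of the *first kind*. A later trial is of the *second kind* if at most $T$ successes precede it, and of the *third kind* otherwise. Let $N_j^{(1)},N_j^{(2)},N_j^{(3)}$ count the trials of each kind made with $E_j$. Let $\mathscr C$ be the class of strategies that are certain to obey the following rule:

(3.1) In a trial of the second kind preceded by $s$ successes, use $E_1$ if $T-s$ is even and $E_K$ if $T-s$ is odd.

THEOREM 3. *If $\Delta\in\mathscr C$ and $\Delta'$ is at least as good as $\Delta$, then $\Delta'\in\mathscr C$. Moreover, for each $j$, the two strategies have the same $\mathsf EN_j^{(1)}$ and the same $\mathsf EN_j^{(3)}$ on the diagonal.*

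PROOF. Let $\omega$ be a sequence of $t<N$ results with $s$ successes. On the diagonal, the probability of observing $\omega$ and then choosing $E_j$ is $\pi_j(\omega)p^s(1-p)^{t-s}$. Here the $\pi_j(\omega)$ are nonnegative, sum to one and do not depend on $p$. Thus $\mathsf EN_j^{(1)}$ has degree less than $T$, and $\mathsf EN_j^{(3)}$ is divisible by $p^{T+1}$. The coefficient of $p^T$ in $\mathsf E(N_1-N_K)$ is

$$\sum_{\omega:\ s\le T\le t}(-1)^{T-s}\binom{t-s}{T-s}[\pi_1(\omega)-\pi_K(\omega)].$$

This takes its largest possible value precisely on $\mathscr C$. Theorem 1 therefore gives $\Delta'\in\mathscr C$.

By (3.1) the two strategies have the same $\mathsf EN_j^{(2)}$, and so by Theorem 1 the same $\mathsf EN_j^{(1)}+\mathsf EN_j^{(3)}$. The two summands involve different powers of $p$, so they agree separately. ∎

Within $\mathscr C$ we may therefore add to an average risk arbitrary charges, computed on the diagonal, for trials of the first and third kinds. Passing to a strategy that is at least as good will not increase the total.

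The plan is to let the results of $E_j$ indicate which of two *other* experiments is slightly better. A heavy charge prevents this information from being gathered in trials of the third kind. We combine many such problems so that the value of one more observation on $E_j$ decreases with the number of observations already made, but essentially does not depend on their results. A suitable charge for trials of the first kind then makes exactly $n_j$ observations optimal.

Let $L=\lfloor N^{1/25}\rfloor$, and assume $3\le K\le L$ and $T\le L$. Throughout, $L$ exceeds a sufficiently large absolute constant, and all constants in $O$-terms are absolute. In particular $L^{25}\le N\le2L^{25}$. Put

$$B=6L,\quad b=L^{-1},\quad\varepsilon=L^{-19},\quad M=L^{44},\quad\rho=(1-b^2)^{1/2},\quad r=\Big(\frac{1+b}{1-b}\Big)^{1/2},$$

so that $\rho r=1+b$ and $\rho/r=1-b$.

Let $a=(j,i)$ run over the pairs of integers with $2\le j\le K$ and $|i|\le B$. There are at most $13L^2$ pairs. Assign to them numbers $p_a=\frac12+O(L^{-7})$, any two of which differ by at least $L^{-9}$. For each $j\ge2$ choose an index $j'\notin\{1,j\}$. This is where $K\ge3$ is needed. To each $a$ we attach three parameter points:

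- $\theta^{a,0}=(p_a,\dots,p_a)$;
- $\theta^{a,+}$ and $\theta^{a,-}$, obtained from $\theta^{a,0}$ by replacing coordinate $j$ with $(1\pm b)/2$ and coordinate $j'$ with $p_a\pm\varepsilon$.

Expectations at these points are written $\mathsf E^{a,0}$ and $\mathsf E^{a,\pm}$. For the rest of this section, plain $\mathsf E$ and $\mathsf P$ refer to the point $(\frac12,\dots,\frac12)$. Define

$$\ell^{a,\pm}=\frac1{N\varepsilon}\sum_{k=1}^K\Big(\max_{l\ne j}\theta_l^{a,\pm}-\theta_k^{a,\pm}\Big)N_k.\tag{3.2}$$

Each difference in (3.2) is at most $b$ in absolute value. Hence $|\ell^{a,\pm}|\le\varepsilon^{-1}$, and the first $B$ trials contribute $O(L^{-6})$ to $\ell^{a,\pm}$. Also, $\mathsf E^{a,\pm}\ell^{a,\pm}$ equals $R(\theta^{a,\pm},\Delta)/(N\varepsilon)$ plus a constant that does not depend on $\Delta$. We consider the criterion

$$\Psi(\Delta)=\sum_a\Big[r^{-i}\,\mathsf E^{a,+}\ell^{a,+}+r^{i}\,\mathsf E^{a,-}\ell^{a,-}+M\,\mathsf E^{a,0}N_j^{(3)}\Big].\tag{3.3}$$

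For a history $h$, let $u_a^0(h)$ be the likelihood ratio of $\theta^{a,0}$ to $(\frac12,\dots,\frac12)$. Let $u_a^\pm(h)$ be $r^{\mp i}$ times the corresponding ratio for $\theta^{a,\pm}$. Let $V(h)$ be the minimum, over all continuations of $h$ obeying (3.1), of

$$\sum_a\Big[u_a^+\mathsf E^{a,+}(\ell^{a,+}\mid h)+u_a^-\mathsf E^{a,-}(\ell^{a,-}\mid h)+Mu_a^0\,\mathsf E^{a,0}(N_j^{(3)}\mid h)\Big].\tag{3.4}$$

By backward induction, $V(h)$ is the minimum, over the permitted experiments, of the average of $V$ over the two possible next results. Write $h_t$ for the history of the first $t$ trials. For $\Delta\in\mathscr C$ we have

$$\Psi(\Delta)\ge\mathsf EV(h_T),\tag{3.5}$$

with equality if $\Delta$ continues optimally after trial $T$.

Let $m_j$ be the number of trials with $E_j$ in $h$, and let $X_j$ be the number of successes minus the number of failures in those trials. All coordinates of $\theta^{a,0}$, and all but the $j$th of $\theta^{a,\pm}$, are $\frac12+O(L^{-7})$. So for $h$ of length at most $B$,

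$$u_a^\pm=\rho^{m_j}r^{\pm(X_j-i)}\big(1+O(L^{-6})\big),\qquad u_a^0=1+O(L^{-6}).\tag{3.6}$$

Since $r^{2B}=O(1)$, these quantities are all $O(1)$. It follows that

$$\sum_a\min(u_a^+,u_a^-)=G(h)+O(L^{-4}),\qquad\text{where}\quad G(h)=\sum_a\rho^{m_j}r^{-|X_j-i|}.\tag{3.7}$$

THEOREM 4. *If $h$ has length at most $B$ and ends with the $(T+1)$st success, then $V(h)=G(h)+O(L^{-4})$.*

PROOF. The trials after $h$ are exactly those of the third kind.

For the upper bound, continue with $L^{19}$ trials of $E_1$, and select the pair $a$ whose $p_a$ is nearest to their success frequency. In all remaining trials use $E_{j'}$ if $u_a^+(h)>u_a^-(h)$, and $E_1$ otherwise.

At each of the three points attached to $a$, the first coordinate is $p_a$. By Hoeffding's inequality [6], the pair $a$ is then selected except with probability at most $2e^{-L/2}$. When it is selected, $N_j^{(3)}=0$. Up to $O(L^{-6})$, the pair $(\ell^{a,+},\ell^{a,-})$ then equals $(0,1)$ if $E_{j'}$ is chosen and $(1,0)$ if $E_1$ is chosen. A wrong selection contributes $O((\varepsilon^{-1}+MN)e^{-L/2})$. Thus the term of (3.4) belonging to $a$ is at most $\min(u_a^+,u_a^-)+O(L^{-6})$.

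For the lower bound, fix a nonrandomized continuation and a pair $a$. Let $F$ be the event that $E_j$ is used after $h$. Modify the continuation so that it switches permanently to $E_1$ at the moment when the original would first call for $E_j$. Let $Q^0$ and $Q^\pm$ be the distributions of the remaining results under the modified continuation, at $\theta^{a,0}$ and $\theta^{a,\pm}$. We identify $F$ with the event that the switch occurs. This leaves its probabilities unchanged.

The modified continuation never uses $E_j$. Hence these three distributions differ only through the trials with $E_{j'}$, and successive conditioning gives

$$\int\Big(\frac{dQ^\pm}{dQ^0}\Big)^2dQ^0\le\Big(1+\frac{\varepsilon^2}{p_a(1-p_a)}\Big)^N=1+O(L^{-13}).$$

By the Cauchy–Schwarz inequality, $Q^\pm$ is within $O(L^{-6})$ of $Q^0$ in total variation, and $Q^\pm(F)\le(2Q^0(F))^{1/2}$.

Let $NU$ be the number of remaining trials in which the modified continuation uses $E_{j'}$, so that $0\le U\le1$. Outside $F$ the two continuations agree, and

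$$\ell^{a,+}=1-U+O(L^{-6}),\qquad\ell^{a,-}=U+O(L^{-6}).$$

On $F$ we use $|\ell^{a,\pm}|\le\varepsilon^{-1}$. In view of (3.6), the term of (3.4) belonging to $a$ is therefore at least

$$\int[u_a^+(1-U)+u_a^-U]\,dQ^0-O(L^{-6})-C\varepsilon^{-1}Q^0(F)^{1/2}+\tfrac12MQ^0(F)$$

for an absolute constant $C$. The integral is at least $\min(u_a^+,u_a^-)$. The last two terms together are at least $-C^2/(2M\varepsilon^2)=-\frac12C^2L^{-6}$.

Summing both bounds over $a$ and applying (3.7) completes the proof. ∎

We can now prove the main result.

THEOREM 5. *There is an absolute constant $N_0$ with the following property. If $d=2$, $K\ge3$ and $N\ge N_0$, then every allocation $\mathbf n$ with $\max(K,T)\le N^{1/25}$ is indispensable.*

PROOF. Put $g(m)=b\sum_{k=0}^{m-1}\rho^k$ and

$$Z(h)=G(h)+\sum_{j=2}^Kg(m_j).$$

Under $\mathsf P$, and for any strategy, $Z(h_t)$ is a martingale for $0\le t\le B$. To see this, consider a trial with $E_j$, where $j\ge2$. Each term of $G$ with this $j$ and with $i\ne X_j$ is multiplied on average by $\rho(r+r^{-1})/2=1$. The term with $i=X_j$ is present because $|X_j|\le B$, and it is multiplied by $\rho/r=1-b$. So $G$ decreases on average by $b\rho^{m_j}=g(m_j+1)-g(m_j)$. A trial with $E_1$ changes nothing.

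Let $x$ denote the *state* after $T$ trials, that is, the numbers of successes and failures with each experiment. From now on $m_j$ refers to this state, and $s$ is its total number of successes. Both $V(h_T)$ and $Z(h_T)$ depend only on $x$.

Let $\tau$ be the time of the $(T+1)$st success, or $B$ if that is smaller. The choices in trials $T+1,\dots,\tau$ are prescribed by (3.1), so $V(x)=\mathsf E[V(h_\tau)\mid x]$. Theorem 4 applies to $h_\tau$ unless the first $B$ trials contain at most $T$ successes. As $B-T\ge5L$ and $T\le L$, Hoeffding's inequality bounds the conditional probability of this exception by $e^{-9L/10}$. By (3.6), $V(h_\tau)$ and $G(h_\tau)$ are always bounded in absolute value by a fixed power of $L$. Consequently

$$V(x)=\mathsf E[G(h_\tau)\mid x]+O(L^{-4}).$$

Let $J_j$ be the number of trials among $T+1,\dots,\tau$ that use $E_j$. By (3.1), its conditional distribution given $x$ depends only on $s$. Optional stopping now yields

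$$V(x)=Z(x)-\sum_{j=2}^K\psi_j(m_j,s)+e(x),\qquad|e(x)|\le C'L^{-4},\tag{3.8}$$

where $\psi_j(m,s)=\mathsf E[g(m+J_j)\mid s]$ and $C'$ is an absolute constant.

For $j\ge2$ define the charges $c_j$ and the functions $\varphi_j$ by

$$c_j(s)=b\rho^{n_j-1/2}\,\mathsf E(\rho^{J_j}\mid s),\qquad\varphi_j(m,s)=c_j(s)m-\psi_j(m,s).$$

Then

$$\varphi_j(m+1,s)-\varphi_j(m,s)=b\,\mathsf E(\rho^{J_j}\mid s)\,(\rho^{n_j-1/2}-\rho^m).$$

This is negative for $m<n_j$ and positive for $m\ge n_j$. Its absolute value is at least $b\rho^{7L}(1-\rho^{1/2})\ge L^{-3}/8$, because $\rho^{7L}\ge\frac12$ and $1-\rho^{1/2}\ge b^2/4$. Write $\mathbf m=(m_1,\dots,m_K)$ and

$$D(x)=\sum_{j=2}^K[\varphi_j(m_j,s)-\varphi_j(n_j,s)].$$

Since $\mathbf m$ and $\mathbf n$ both have sum $T$, they cannot differ in the first coordinate alone. Thus

$$D(x)=0\ \text{ if }\ \mathbf m=\mathbf n,\qquad D(x)\ge L^{-3}/8\ \text{ if }\ \mathbf m\ne\mathbf n.\tag{3.9}$$

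Let $\Delta_0$ minimize over $\mathscr C$ the criterion

$$\Psi^*(\Delta)=\Psi(\Delta)+\sum_{j=2}^K\mathsf E[c_j(s)m_j],$$

and let $\Delta$ be at least as good as $\Delta_0$. By Theorem 3 and the remark after (3.2), we have $\Delta\in\mathscr C$ and $\Psi(\Delta)\le\Psi(\Delta_0)$. The expectation of $N_j^{(1)}$ at $(p,\dots,p)$ equals

$$2^T\sum_{k=0}^Tp^k(1-p)^{T-k}\,\mathsf E[m_j1_{\{s=k\}}].$$

The polynomials $p^k(1-p)^{T-k}$ are linearly independent. So Theorem 3 also shows that $\mathsf E[c_j(s)m_j]$ is the same for $\Delta$ and $\Delta_0$. Therefore $\Delta$ too minimizes $\Psi^*$ over $\mathscr C$. It remains to show that $\Delta$ has allocation $\mathbf n$.

Compare $\Delta$ with the strategy $\Delta'\in\mathscr C$ that carries out $\mathbf n$ in a fixed order and then continues optimally. Run both on the same $K$ independent sequences of results, so that the $k$th use of $E_j$ reveals the $k$th entry of the $j$th sequence. Let $x$ and $x'$ be their states after $T$ trials, and let $\mathbf m$ belong to $x$. *On the event $\mathbf m=\mathbf n$ we have $x=x'$*, so the errors $e(x)$ and $e(x')$ cancel exactly there.

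By (3.8),

$$V(x)+\sum_{j=2}^Kc_j(s)m_j=Z(x)+\sum_{j=2}^K\varphi_j(n_j,s)+D(x)+e(x).$$

The first two terms on the right have the same expectation under all strategies, since $Z$ is a martingale and $s$ is binomial with parameters $T$ and $\frac12$. From (3.5) and (3.9) we obtain

$$0\ge\Psi^*(\Delta)-\Psi^*(\Delta')\ge\mathsf E[D(x)+e(x)-e(x')]\ge\big(\tfrac18L^{-3}-2C'L^{-4}\big)\,\mathsf P(\mathbf m\ne\mathbf n).$$

For $L>16C'$ this forces $\mathsf P(\mathbf m\ne\mathbf n)=0$. Since $(\frac12,\dots,\frac12)$ is an interior point, $\Delta$ has allocation $\mathbf n$. ∎

**4. Admissible strategies and Bayes strategies.** We return to general $K$ and $d$. Suppose that $\Delta$ has allocation $\mathbf n$, and consider any other rule for the first $T$ trials with this allocation. In the representation by $K$ sequences used above, both reveal precisely the first $n_j$ entries of the $j$th sequence. An experimenter who has followed the other rule can therefore replay the first $T$ trials of $\Delta$ from his records, and then proceed as $\Delta$ would. He obtains the same total as $\Delta$. Hence

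(4.1) If $\Delta$ has allocation $\mathbf n$, every rule for the first $T$ trials with allocation $\mathbf n$ has a continuation with the risk function of $\Delta$.

COROLLARY 1. *If* (1.2) *or* (1.3) *holds, every rule for the first $t$ trials, randomized or not, can be continued to an admissible strategy. These strategies can all be given the same risk function.*

PROOF. By Theorem 2 or Theorem 5 there is an indispensable allocation with every $n_j\ge t$. Follow the given rule for $t$ trials, bring the number of trials with each $E_j$ up to $n_j$, and apply (4.1). ∎

COROLLARY 2. *Fix $K\ge2$ and $d\ge2$. If $(K,d)\ne(2,2)$, then for all sufficiently large $N$ some admissible strategy is certain to use every experiment. If $(K,d)=(2,2)$, there is no such strategy for any $N$.*

PROOF. The first assertion is Corollary 1 with $t=K$. The second follows from two results of Fabius and van Zwet. By [5, Section 1], a strategy may be replaced by one that depends only on the current state and reaches every state with the same probability. If it is admissible, then by [5, Corollary 2] it can be chosen to have the following property. An experiment used with positive probability at a trial before the last is used again, with probability one, after at least one of its two results. Starting at the first trial and following such results, we obtain a history of positive probability, at every interior $\theta$, in which only one experiment is used. ∎

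The criteria of Sections 2 and 3 were not average risks. We now pass to genuine priors, by a separation argument of the kind used by Arrow, Barankin and Blackwell [1].

THEOREM 6. *Let $\mathbf n$ be indispensable. There is a prior with a positive continuous density on $\Theta$ such that a rule for the first $T$ trials can be continued to a Bayes strategy if and only if it has allocation $\mathbf n$. The prior may instead be chosen with finite support in any given dense subset of $\Theta$.*

PROOF. The functions $S_\Delta$ form a polytope in the space of polynomials of degree at most $N$ on $\Theta$. Take $\Delta$ as in the definition of indispensability, and write $S_\Delta$ as a convex combination of vertices with positive weights. Let $v$ be one of these vertices.

Suppose that $S_{\Delta'}\ge v$. Using $\Delta'$ for the component $v$ of this mixture gives a strategy at least as good as $\Delta$. That strategy must have the risk function of $\Delta$, and hence allocation $\mathbf n$. Therefore

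$$S_{\Delta'}\ge v\quad\text{implies that}\quad S_{\Delta'}=v\ \text{ and }\ \Delta'\text{ has allocation }\mathbf n.\tag{4.2}$$

Let $\Gamma$ consist of the nonnegative polynomials in our space with integral one, together with the differences $v-v'$, where $v'$ is any other vertex. This set is compact. If zero were in its convex hull, some convex combination of the other vertices would be at least $v$. By (4.2) it would equal $v$, which is impossible for a vertex. So there is a linear functional $\Lambda$ that is strictly positive on $\Gamma$. In particular, $v$ is its unique maximizer on the polytope.

By compactness, $\Lambda$ is interior to the cone of functionals that are nonnegative on nonnegative polynomials. By the bipolar theorem, this is the closed convex cone generated by the evaluations at points of $\Theta$. Integrals against positive continuous densities form a dense convex subset of it. So do integrals against finitely supported positive measures on a dense subset of $\Theta$. In finite dimensions a convex set contains the interior of its closure, so $\Lambda$ has a representation of either type.

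Normalize this measure to a prior. Its Bayes strategies are exactly the $\Delta'$ with $S_{\Delta'}=v$, and the theorem follows from (4.1) and (4.2). ∎

By (4.2) these Bayes strategies are admissible. With all $n_j\ge t$, Theorem 6 thus provides the single prior announced in Section 1. It also determines the optimal choices.

COROLLARY 3. *Take a prior as in Theorem 6, with interior support if the support is finite. Suppose that fewer than $T$ trials have been made, and that each $E_j$ has been used $m_j\le n_j$ times. Then, whatever the results have been, $E_j$ is an optimal next choice if and only if $m_j<n_j$.*

PROOF. Such a history has positive probability under some rule with allocation $\mathbf n$, and hence under some Bayes strategy. A next choice is optimal precisely when some Bayes strategy reaching this history makes it there with positive probability. By Theorem 6, this is so precisely when the choice is compatible with $\mathbf n$. ∎

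For comparison with [5], assume the conditions of Theorem 5, with $n_1,n_2\ge1$. Choose the prior on finitely many interior points with distinct coordinates, which is the analogue of the nonmarginal priors used there. Consider a state with $m_1=n_1-1$, $m_2=n_2-1$ and $m_j=n_j$ for $j\ge3$. After an extra success with $E_1$, the only optimal choice is $E_2$. After an extra success with $E_2$, it is $E_1$. Inequality (3.2) of [5] is therefore strictly reversed.

For $d\ge3$ and fixed $K$, Corollary 1 covers a fixed fraction of the trials, which is the largest possible order. For three or more Bernoulli experiments we do not know whether the range (1.3) can be enlarged that far. Nor do we know whether the priors can be chosen symmetric when the $n_j$ are equal.
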